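\documentclass[a4paper]{article}
\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oP}{\overline{\mathcal{P}}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof of First-Order Accuracy for Stochastic Gradient
Piecewise Deterministic Monte Carlo Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient versions of piecewise deterministic Markov processes
(PDMPs) use one data point, and constant event rates, in each time step of
length $\epsilon$. Fearnhead, Grazzi, Nemeth and Roberts showed that the
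resulting error in total variation is $O(\epsilon)$ over a fixed time horizon,
by reducing the problem to a general coupling theorem for approximate PDMPs. We
give a direct proof that takes under a page. Over one step, the paths with no
event or one event already give the two processes a common probability mass of
$1-O(\epsilon^2)$, and it remains only to sum over steps. The proof gives an
explicit constant for every step size, and allows rates that are Lipschitz but
not differentiable. We also show by example that a boundedness condition, used
implicitly in the original proof and explicitly in ours, cannot be dropped.
\end{abstract}

{\bf Keywords}: Bouncy Particle Sampler; Euler approximation; Minorisation;
Sub-sampling; Total variation; Zig-Zag Sampler

\section{Introduction}

The cost of passing through a large dataset at every iteration has led to much
interest in Monte Carlo methods that look at only a few observations at a time
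\citep{welling2011}. Samplers based on piecewise deterministic Markov processes
\citep[PDMPs;][]{davis1984}, such as the Bouncy Particle Sampler
\citep{bouchard2018} and the Zig-Zag sampler \citep{bierkens2019}, can do this
without bias, provided that computable bounds on their event rates are
available. The stochastic gradient PDMP (SG-PDMP) of \citet{fearnhead2024}
avoids such bounds by discretising time with a step size $\epsilon$. The main
theoretical result of that paper, its Proposition~3.1, is that the price is a
total variation error of at most $C(z,T)\epsilon$ at time $T$, from initial
state $z$.

The existing proof has two layers. First, \citet{fearnhead2024} integrate out
the random choice of data point, which turns the algorithm into one with
time-inhomogeneous rates, each a ratio of sums of exponentials. They then check
that these rates meet the conditions of Theorem~4.17 of \citet{bertazzi2022}.
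The second layer is the proof of that theorem, which constructs and analyses a
coupling of a PDMP with its approximation (Section~7 and Appendix~B there).
\citet[Example~5.7]{bertazzi2022} also outline how to adapt their argument to
the Zig-Zag sampler with subsampling, and \citet[Section~6]{durmus2021} use a
related coupling to compare two continuous-time PDMPs.

Here we replace both layers by one calculation. Instead of bounding the
probability of each way in which the two processes can separate, we bound from
below the probability that they share. There are no auxiliary rates to derive,
no coupling to construct, and no need to estimate the probability of two or
more events in a step. Beyond the definitions of the processes, we use only the
Markov property and the inequality $e^{-u}\geq 1-u$.

The tools are classical. Bounding total variation through a common minorant
goes back to Doeblin \citep[see][]{lindvall1992}, and summing one-step errors by
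telescoping is standard in numerical analysis. Matching the outcomes with zero
or one event, and then adding up squares, is the pattern of elementary proofs
of Poisson approximation \citep{hodges1960}. Path densities of exact and
approximate PDMPs are used for Metropolis adjustment by
\citet{chevallier2025}, and \citet{wei2026} obtain a one-step error of the same
form as ours for a pure-jump sampler, by way of an intermediate process with
frozen rates. Our contribution is to show that a direct comparison of densities
proves the result for SG-PDMPs, with the subsampling needing no separate
treatment.

Section~\ref{sec:pdmp} defines the exact process, and Section~\ref{sec:sg}
gives the algorithm and the error bound. Section~\ref{sec:example} shows why
the regularity of the rates has to be locally uniform, and
Section~\ref{sec:discussion} discusses sharpness and scope. The complete proof
of the bound is Appendix~\ref{sec:proof}.

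\section{PDMP samplers with subsampling}\label{sec:pdmp}

A state is a position and a velocity in $E=\RR^d\times\cV$, where
$\cV\subset\RR^d$ is a Borel set. Between events the state follows the flow
$\phi_s(x,v)=(x+sv,v)$. Each event has a label $(i,j)$, made up of a type
$i\in\{1,\ldots,K\}$ and a factor, or data point, $j\in\{1,\ldots,N\}$. To each
label we attach a measurable rate $\lambda^{i,j}\colon E\to[0,\infty)$, and a
Markov kernel $Q^{i,j}(\cdot\,;y)$ for the new velocity after an event at state
$y$. Write
\[
\lambda^j=\sum_{i=1}^K\lambda^{i,j},
\qquad
\lambda=\frac1N\sum_{j=1}^N\lambda^j .
\]

In the PDMP with subsampling (S-PDMP), events with label $(i,j)$ occur at rate
$\lambda^{i,j}/N$. This means that, from state $y$, there is no event by time
$h$ with probability $\exp\{-\int_0^h\lambda(\phi_s(y))\,\dd s\}$, and the
label $(i,j)$, time $s$ and new velocity $w$ of the first event have law
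\begin{equation}\label{eq:exact}
\frac1N\,\lambda^{i,j}(\phi_s(y))\,
\exp\left\{-\int_0^s\lambda(\phi_u(y))\,\dd u\right\}
\dd s\;Q^{i,j}(\dd w;\phi_s(y)).
\end{equation}
After an event the process restarts from its new state. It is a Markov process
\citep{davis1984}, and we denote its transition kernel by $\cP_t$.

The two standard examples are built from an estimate $\nabla\hat U_j$, based on
factor $j$, of the gradient of the negative log-posterior. The Zig-Zag sampler
flips the $i$th component of the velocity, with
$\lambda^{i,j}(x,v)=\max\{v_i\partial_{x_i}\hat U_j(x),0\}$. The Bouncy
Particle Sampler has reflections, with
$\lambda^{1,j}(x,v)=\max\{v\cdot\nabla\hat U_j(x),0\}$, and refreshments, with
$\lambda^{2,j}=\lambda_{\mathrm{ref}}$. Our proof does not depend on these
forms.

\section{Stochastic gradient PDMP samplers}\label{sec:sg}

The SG-PDMP repeats the step in Algorithm~\ref{alg:sg}, with fresh random
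variables each time.

\begin{algorithm}[ht]
\caption{One step of the SG-PDMP \citep[Algorithm~1]{fearnhead2024}}
\label{alg:sg}
\begin{algorithmic}
\REQUIRE Current state $y\in E$, step size $\epsilon>0$.
\STATE Draw $J$ uniformly from $\{1,\ldots,N\}$.
\STATE Draw independent $\tau_i\sim\mathrm{Exp}(\lambda^{i,J}(y))$,
$i=1,\ldots,K$, with minimum $\tau=\tau_I$.
\IF{$\tau<\epsilon$}
\STATE Follow the flow for time $\tau$.
\STATE Draw a new velocity from $Q^{I,J}(\cdot\,;\phi_\tau(y))$.
\STATE Follow the flow for time $\epsilon-\tau$.
\ELSE
\STATE Follow the flow for time $\epsilon$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Conditioning on $J$, a step from $y$ has no event by time $h\leq\epsilon$ with
probability $N^{-1}\sum_j\exp\{-h\lambda^j(y)\}$, and the label, time and new
velocity of its event have law
\begin{equation}\label{eq:approx}
\frac1N\,\lambda^{i,j}(y)\,\exp\{-s\lambda^j(y)\}\,
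\dd s\;Q^{i,j}(\dd w;\phi_s(y)),\qquad 0<s<\epsilon .
\end{equation}
The algorithm produces a path in continuous time. Let $\oP_t(z,\cdot)$ be the
law of its state at time $t$ when started from $z$, whether or not $t$ is a
multiple of $\epsilon$. We use the convention
$\|\mu-\mu'\|_{TV}=\sup_{0\leq f\leq1}|\mu(f)-\mu'(f)|$, with the supremum over
measurable functions.

\begin{proposition}\label{prop:main}
Assume that $\|v\|\leq C_0$ for all $v\in\cV$. Fix $z=(x_0,v_0)\in E$ and
$T>0$, and let $B_t=\{(x,v)\in E:\|x-x_0\|\leq C_0t\}$. Suppose that there are
finite constants $M$ and $L$ such that, for every $j$,
\begin{equation}\label{eq:ass}
\lambda^j(y)\leq M,
\qquad
\sum_{i=1}^K\left|\lambda^{i,j}(\phi_s(y))-\lambda^{i,j}(y)\right|\leq Ls,
\end{equation}
whenever $s\geq0$ and $y,\phi_s(y)\in B_T$. Then, for every $\epsilon>0$,
\[
\|\cP_T(z,\cdot)-\oP_T(z,\cdot)\|_{TV}\leq\left(M^2+\frac L2\right)T\epsilon .
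\]
\end{proposition}

Appendix~\ref{sec:proof} contains the proof. The idea can be read off from
\eqref{eq:exact} and \eqref{eq:approx}. The two laws have the same factor $1/N$
and the same kernel. Within a step their rates differ by $O(\epsilon)$ and
their exponential terms are both $1-O(\epsilon)$, and these discrepancies are
integrated over a time of only $\epsilon$. Keeping $j$ as part of the label is
what lets us compare the two laws term by term.

The result of \citet{fearnhead2024} is the case of differentiable rates.

\begin{corollary}[{\citealp[Proposition~3.1]{fearnhead2024}}]\label{cor:main}
Let the velocities be bounded, and let $t\mapsto\lambda^{i,j}(\phi_t(y))$ be
continuously differentiable for all $i$, $j$ and $y$, with derivative
$\dot\lambda^{i,j}(y)$ at $t=0$. Let $\lambda^{i,j}$ and $\dot\lambda^{i,j}$ be
bounded on bounded subsets of $E$, as they are if they are continuous and $\cV$
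is closed. Then for each $z$ and $T$ there is a finite $C(z,T)$ such that
$\|\cP_T(z,\cdot)-\oP_T(z,\cdot)\|_{TV}\leq C(z,T)\epsilon$ for all
$\epsilon>0$.
\end{corollary}

\begin{proof}
Take $M=\max_j\sup_{B_T}\lambda^j$ and
$L=\max_j\sup_{B_T}\sum_i|\dot\lambda^{i,j}|$. If $y$ and $\phi_s(y)$ are in
$B_T$ then so is the segment between them, and integrating
$\dot\lambda^{i,j}$ along it gives \eqref{eq:ass}.
\end{proof}

Boundedness on bounded sets is not written in the original statement, but it is
part of what the original proof assumes. The framework of
\citet{bertazzi2022} has continuous rates, and the last step of
\citet[Appendix~A]{fearnhead2024} bounds the derivatives over all reachable
states by compactness. We show in Section~\ref{sec:example} that the statement
is false if this condition is omitted.

\subsection{Extensions}

Three further results come with the same proof.

First, the Zig-Zag and Bouncy Particle rates generally have a kink where they
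reach zero. They therefore fall outside Corollary~\ref{cor:main}, but, for
bounded velocities, Proposition~\ref{prop:main} covers them. Suppose each
$\nabla\hat U_j$ has norm at most $G$ and is $H$-Lipschitz on the ball
$\|x-x_0\|\leq C_0T$. As $\max\{\cdot,0\}$ is $1$-Lipschitz, the
Cauchy--Schwarz inequality gives \eqref{eq:ass} with
$M=C_0G+\lambda_{\mathrm{ref}}$ and $L=C_0^2H$, where
$\lambda_{\mathrm{ref}}=0$ for the Zig-Zag sampler.

Second, the bound holds for the laws of the whole paths on $[0,T]$, and hence
for Monte Carlo averages computed from them. The one-step estimate in
Appendix~\ref{sec:proof} is proved for path segments, and the telescoping sum
is unchanged if each kernel appends its segment to the path so far.

Third, the bound holds if, after each event, the algorithm draws a new factor,
recomputes the rates and continues to the end of the step. This leaves the
probability of no event unchanged. For paths with exactly one event by time
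$h$, it multiplies \eqref{eq:approx} by a probability of at least
$e^{-M(h-s)}$, so the lower bound \eqref{eq:one} below still applies. This
covers the SG-ZZ sampler in Algorithm~2 of \citet{fearnhead2024}. It does not
cover their Algorithm~3 as printed, where the reflection is computed before the
particle is moved to the position of the event.

\section{Illustrative example: Oscillating event rates}\label{sec:example}

Smoothness along each line separately does not give an $O(\epsilon)$ error,
even when the rates are bounded and continuous and $\cV$ is compact. To see
this, take $d=K=2$, $N=1$ and $\cV=\{-1,1\}\times[-1,1]$.

Events of type 1 have rate $1$. If $v_2\geq0$ they replace $v_2$ by $1/m$ with
probability $q_m=1/\{m(m+1)\}$, for $m=1,2,\ldots$, and otherwise they leave
the velocity as it is. Events of type 2 change the sign of $v_2$, and have rate
\[
\lambda^{2,1}(x,v)=|v_2|\sin^2(\pi x_1/v_2^4),
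\]
which we set to $0$ when $v_2=0$. Both rates are continuous on $E$, are at most
$1$, and are infinitely differentiable along every line $t\mapsto\phi_t(y)$.

Start from $z=((0,0),(1,0))$, so that $x_1=t$ at time $t$. Take $T=1$ and
$\epsilon=n^{-4}$ for a positive integer $n$. The set $F=\{v_2=-1/n\}$ can be
entered only through an event of type 2 at a time when $v_2=1/n$. The SG-PDMP
evaluates the rate of such an event only at $x_1=k/n^4$ with $k$ an integer,
where it vanishes. Hence $\oP_1(z,F)=0$.

The S-PDMP ends in $F$ if its only events are one of type 1 in $(0,1/2)$ that
selects $1/n$, and one of type 2 in $(1/2,1)$. Its total rate is at most $2$,
so
\[
\cP_1(z,F)\geq e^{-2}\,\frac{q_n}{2}\int_{1/2}^1\frac{\sin^2(\pi n^4t)}{n}\,\dd t
=\frac{e^{-2}}{8n^2(n+1)}\geq\frac{e^{-2}}{16}\,\epsilon^{3/4}.
\]
Letting $n\to\infty$ shows that the total variation error is not
$O(\epsilon)$. The only hypothesis of Corollary~\ref{cor:main} that fails is
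the boundedness of $\dot\lambda^{2,1}$ near $v_2=0$.

\section{Discussion}\label{sec:discussion}

We have obtained the first-order accuracy of SG-PDMPs directly from the law of
the first event in a step. The order cannot be improved, even for constant
rates. Take $d=K=1$, $N=2$ and $\cV=\{-1,1\}$, with $\lambda^1=0$,
$\lambda^2=M$, and every event reversing the velocity. Either process ends at
$\phi_T(z)$ precisely when it has no event. For $T=n\epsilon$ the error is
therefore at least
\[
\left(\frac{1+e^{-M\epsilon}}{2}\right)^n-e^{-MT/2}
=e^{-MT/2}\left\{\cosh^n\left(\frac{M\epsilon}{2}\right)-1\right\}
\geq\frac{e^{-MT/2}}{8}M^2T\epsilon .
\]
This agrees with the informal analysis of \citet[Section~3]{fearnhead2024},
which identifies the variance of the rates across factors as a leading source
of error.

Like the original result, ours is for bounded velocities and a fixed time
horizon. The theorem of \citet{bertazzi2022} also treats other flows, unbounded
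velocities and higher-order schemes. We have not reproved it in that
generality, which is not needed here.

\newpage
\appendix

\section{Proof of Proposition \ref{prop:main}}\label{sec:proof}

If two probability measures both dominate a measure $\nu$ of mass at least
$1-\delta$, then their total variation distance is at most $\delta$. Indeed,
their integrals of any $0\leq f\leq1$ both lie in $[\nu(f),\nu(f)+\delta]$.

\paragraph{One step.}
Let $0<h\leq\min\{\epsilon,T\}$, and run both processes for time $h$ from a
state $y\in B_{T-h}$. They stay in $B_T$, where \eqref{eq:ass} applies. Put
\[
a^{i,j}(s)=\frac1N\min\left\{\lambda^{i,j}(y),\lambda^{i,j}(\phi_s(y))\right\},
\qquad
A=\sum_{i,j}\int_0^h a^{i,j}(s)\,\dd s\leq Mh .
\]

\emph{No event.} By $e^{-u}\geq1-u$, this has probability at least
$1-\int_0^h\lambda(\phi_s(y))\,\dd s$ for the S-PDMP, and at least
$1-h\lambda(y)$ for the SG-PDMP. By \eqref{eq:ass}, both $\lambda(\phi_s(y))$
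and $\lambda(y)$ are at most $\sum_{i,j}a^{i,j}(s)+Ls$. So both probabilities
are at least
\begin{equation}\label{eq:none}
1-A-Lh^2/2 .
\end{equation}

\emph{Exactly one event.} The exponential terms in \eqref{eq:exact} and
\eqref{eq:approx} are at least $e^{-Ms}$. After an event at time $s$, either
process has no further event by time $h$ with probability at least
$e^{-M(h-s)}$. So, restricted to outcomes with exactly one event, both laws of
$(i,j,s,w)$ dominate
\begin{equation}\label{eq:one}
e^{-Mh}\,a^{i,j}(s)\,\dd s\;Q^{i,j}(\dd w;\phi_s(y)),\qquad 0<s<h,
\end{equation}
which has total mass $e^{-Mh}A\geq A-MhA\geq A-M^2h^2$.

The same events produce the same path in both processes. Adding the last bound
to \eqref{eq:none} cancels $A$, and shows that the two path laws dominate a
common measure of mass at least $1-ch^2$, where $c=M^2+L/2$. They are thus
within $ch^2$ in total variation, and in particular
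\begin{equation}\label{eq:local}
\|\cP_h(y,\cdot)-\oP_h(y,\cdot)\|_{TV}\leq ch^2 .
\end{equation}

\paragraph{Summing over steps.}
Let $n=\lceil T/\epsilon\rceil$, $t_k=\min\{k\epsilon,T\}$ and
$h_k=t_k-t_{k-1}$. The Markov property gives
$\cP_{h_k}\cP_{T-t_k}=\cP_{T-t_{k-1}}$ and
$\oP_{t_{k-1}}\oP_{h_k}=\oP_{t_k}$. So, for $0\leq f\leq1$, we have the
telescoping sum
\[
\cP_Tf(z)-\oP_Tf(z)
=\sum_{k=1}^n\oP_{t_{k-1}}\left(\cP_{h_k}-\oP_{h_k}\right)\cP_{T-t_k}f(z).
\]
Here $0\leq\cP_{T-t_k}f\leq1$, and $\oP_{t_{k-1}}(z,\cdot)$ is a probability
measure on $B_{t_{k-1}}\subset B_{T-h_k}$. By \eqref{eq:local}, the $k$th term
is at most $ch_k^2\leq c\epsilon h_k$ in absolute value. Since
$\sum_kh_k=T$, the total is at most $cT\epsilon$. \qed

\end{document}
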